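# Nonlinearity Identifies Causal Forecasts under Persistent Hidden Confounding in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent state that transmits the whole effect of a treatment suggests a front-door adjustment. When this state is seen only through a confounded outcome, however, the data need not determine the terms of the adjustment. We characterize when they do, for stable analytic systems in observable normal form with process noise.

The hidden confounder is a bounded, piecewise smooth random path of unknown law that is added to the outcome. Treatment may depend on this entire path and, after an arbitrarily short delay, on the latent state and the measurements. We prove that causal forecasts are identified in every study whose treatment switches connect the treatment levels if and only if no level has a *linear mode*, meaning an eigenvalue and eigenvector shared by the Jacobians at all states.

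No instrument, proxy or overlap of treatment paths is needed. Each patient may be measured at finitely many noisy, informatively timed visits. The criterion holds for almost all weights of a stable tanh network.

## 1 Introduction

Forecasts used to choose a treatment must separate what the treatment does from the reasons it was given. In clinical records these reasons are often unrecorded, and they may affect the outcome throughout follow-up.

Wendland, Freitag and Kschischo (2026) proposed to use the latent state of a dynamical system as a front-door mediator. Their Observable Neural ODEs (ObsNODEs) make this state reconstructible from the noise-free output. They obtain a tractable adjustment for temporally independent disturbances and a general formula for persistent ones, and they name persistent confounding as a problem for future work.

Both formulas involve conditional laws of the latent state. Observability recovers the state of a *known* system. It does not say whether an unknown system can be distinguished from a confounder that imitates its response. We show that observability alone does not give this distinction, and we find the condition that does.

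The distinction comes from process noise. A nonlinear system responds to noise differently in different states, so the law of its fluctuations carries information about where the state is. A smooth confounder can move the outcome but cannot imitate that information. The mechanism fails along directions in which the system is linear.

**Contributions.** (i) We give a necessary and sufficient condition on the dynamics for identification under persistent hidden confounding and treatment feedback (Theorem 4.4). (ii) We prove that a stable diffusion without linear modes can be separated, in law, from an unknown smooth random path on an arbitrarily short interval (Proposition 4.6). (iii) We show that the condition is generic for neural dynamics, and that identification can fail for deterministic ObsNODEs whatever their vector field.

## 2 Problem statement

Patients are followed on $[0,T)$. The treatment $A_t$ is a right-continuous step process with finitely many switches. It takes values in a Borel set $\mathcal A\subset\mathbb R^{d_a}$ with at least two elements, called *levels*. Continuous doses are allowed. At random visit times $\tau_i$ we measure

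$$Y_{\tau_i}=S_{\tau_i}+\eta_i,\qquad S_t=X_t+U_t\in\mathbb R^d. \tag{1}$$

Here $X$ is the output of a latent system driven by $A$, the path $U$ is a persistent hidden confounder, and $\eta_i$ is a measurement error. The record $O_t$ consists of the treatment path, visit times and measurements up to time $t$. We write $O_T$ for the full record.

Let $Y_{t+s}(a)$ be the potential measurement at time $t+s<T$ when treatment from time $t$ onward is set to a step path $a$. The target is its conditional law given $O_t$, the conditional potential-outcome distribution (CPOD).

**Definition 2.1.** The CPOD is *identified* at a model if every model with the same law of $O_T$ gives the same law of $(O_t,Y_{t+s}(a))$ for all $t,s,a$.

The models are specified in Section 4.1. None of their components is assumed known.

## 3 Preliminaries

### 3.1 Stochastic state-space model in observable normal form

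The state $Z=(Z^{[1]},\dots,Z^{[m]})$ has $m\ge1$ blocks in $\mathbb R^d$ and solves

$$
\begin{aligned}
dZ^{[i]}_t&=\big(Z^{[i+1]}_t+\phi_i(Z^{[1]}_t,\dots,Z^{[i]}_t,A_t)\big)\,dt,\qquad i<m,\\
dZ^{[m]}_t&=\phi_m(Z_t,A_t)\,dt+\sigma\,dW_t,\qquad X_t=Z^{[1]}_t,
\end{aligned}\tag{2}
$$

where $W$ is a Brownian motion in $\mathbb R^d$. We denote the drift by $f(z,a)$. For $\sigma=0$ this is the ObsNODE.

For a path $x$, write $\mathbf x_t=(x_t,\dot x_t,\dots,x_t^{(m-1)})$. For a constant $c\in\mathbb R^d$, write $\mathbf c=(c,0,\dots,0)$. Under a constant treatment $a$, repeated differentiation of (2) gives $\mathbf X_t=\Psi_a(Z_t)$. Block $i$ of $\Psi_a(z)$ is $z^{[i]}$ plus a function of the earlier blocks, and its first block is $z^{[1]}$. Thus $\Psi_a$ is a diffeomorphism, so the state remains observable from $X$. In these coordinates,

$$dX_t^{(m-1)}=F_a(\mathbf X_t)\,dt+\sigma\,dW_t \tag{3}$$

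for a function $F_a:\mathbb R^{md}\to\mathbb R^d$. The drift of $\mathbf X$ at $\mathbf x=(x_0,\dots,x_{m-1})$ is $g_a(\mathbf x)=(x_1,\dots,x_{m-1},F_a(\mathbf x))$. Let $J_a=Dg_a$ be its Jacobian.

### 3.2 Linear modes

**Definition 3.1.** The level $a$, or the drift $F_a$, has a *linear mode* if there are $\mu\in\mathbb C$ and $\mathbf w\in\mathbb C^{md}\setminus\{0\}$ such that

$$J_a(\mathbf x)\,\mathbf w=\mu\,\mathbf w\qquad\text{for all }\mathbf x\in\mathbb R^{md}.$$

Let $E$ be the real span of $\operatorname{Re}\mathbf w$ and $\operatorname{Im}\mathbf w$, and let $M$ be the common restriction of the Jacobians to $E$. Integration gives

$$g_a(\mathbf x+e)=g_a(\mathbf x)+Me,\qquad e\in E. \tag{4}$$

Hence $\exp(tM)e$ can be added to any solution to give another solution with the same noise. For a scalar state, a linear mode exists exactly when $f(\cdot,a)$ is affine.

## 4 Observable dynamics under persistent confounding

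### 4.1 Causal identifiability

A *model* consists of (1) and (2) on a probability space with a filtration $(\mathcal G_t)$, subject to three assumptions.

**Assumption 4.1 (dynamics).** Each $\phi_i$ is real-analytic in $z$. It and its $z$-derivatives are continuous in $(z,a)$. The matrix $\sigma$ is symmetric positive definite. Under each constant treatment, (2) is non-explosive and has an invariant probability measure.

**Assumption 4.2 (confounder).** The initial state $Z_0$ and the whole path $U$ are $\mathcal G_0$-measurable. The path $U$ is right-continuous. On each maximal interval of constant treatment it extends to the closure with $C^{2m}$ norm at most $K$, for some constant $K$.

**Assumption 4.3 (treatment and visits).** There is a Poisson random measure $\Pi$ on $[0,T)\times\mathbb R_+\times\mathbb R^d$ with intensity $dt\,dr\,\rho(d\eta)$, where $\rho$ is a probability law with mean zero. The visit rate $\kappa_t>0$ is a process with integrable paths. Each point $(t,r,\eta)$ of $\Pi$ with $r\le\kappa_t$ produces a visit at $t$ with error $\eta$.

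Both $W$ and $\Pi$ are adapted. For each $t$, the later increments of $W$, the later points of $\Pi$, and $\mathcal G_t$ are independent. For some $\delta>0$, the paths of $A$ and $\kappa$ up to time $t+\delta$ are $\mathcal G_t$-measurable.

The joint law of $Z_0$ and $U$ is otherwise arbitrary, and no process needs to be stationary. The confounder may have jumps or kinks at treatment switches. Treatment and visits may react to the future of $U$, to earlier latent states and to earlier measurement errors.

Under an intervention $a$ from time $t$, the state $Z(a)$ solves (2) from $Z_t$ with treatment $a$. We set

$$Y_{t+s}(a)=Z^{[1]}_{t+s}(a)+U_{t+s}+\eta,$$

with an independent $\eta\sim\rho$.

Call a pair of levels *attained* if each of its neighborhoods contains a switch $(A_{t-},A_t)$ with positive probability. A model is *connected* if any two levels are joined by a finite chain of attained pairs, read in either direction. This is a property of the observed law. For a binary treatment it says that a positive fraction of patients switch.

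**Theorem 4.4.** *Let $(f,\sigma)$ satisfy Assumption 4.1. The following are equivalent.*

1. *No treatment level has a linear mode.*
2. *The CPOD is identified at every connected model with dynamics $(f,\sigma)$.*

*Under condition 1, the law of $O_T$ in a connected model determines $m$, $\sigma$ and $\rho$. It also determines $f$ and the law of $(O_t,Z_t,U_{[t,T)})$ for every $t$, up to one change of state coordinates that moves a constant from $U$ to $X$. The CPOD is*

$$
P\big(Y_{t+s}(a)\in B\mid O_t\big)=\int P(Z_t\in dz,\,U_{t+s}\in du\mid O_t)\int p(dz'\mid z,a_{[t,t+s)})\;\rho\big(B-z'^{[1]}-u\big), \tag{5}
$$

*where $p$ is the transition kernel of (2). This expression is invariant under the change of coordinates.*

**Remark 4.5.** Condition 1 concerns only the true dynamics. A competing model may have linear modes or a different state dimension. The intervention $a$ need not be a path that any patient follows.

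The proof rests on the following separation result, which is derived in Appendix A. Call an analytic drift $F$ *stable* if (3) with drift $F$ is non-explosive and has an invariant probability measure.

**Proposition 4.6.** *Let $X$ solve (3) on $I=[t_0,t_1]$ with a stable drift $F$. Let $U$ take values in a bounded subset of $C^{2m}(I)$, and let $C$ take values in a standard Borel space. Suppose $(C,U,\mathbf X_{t_0})$ is independent of the Brownian increments on $I$. Let $(\tilde C,\tilde U,\tilde X,\tilde F)$ satisfy the same conditions, with the same $m$ and $\sigma$. Assume that $F$ has no linear mode and that*

$$(C,X+U)\overset d=(\tilde C,\tilde X+\tilde U).$$

*(a) There is a unique $c\in\mathbb R^d$ with $\tilde F=F(\cdot-\mathbf c)$, and $(C,X,U)\overset d=(\tilde C,\tilde X-c,\tilde U+c)$.*

*(b) If continuous maps $R,\tilde R:\mathbb R^{md}\to\mathbb R^k$ satisfy $(X+U,R(\mathbf X_{t_1}))\overset d=(\tilde X+\tilde U,\tilde R(\tilde{\mathbf X}_{t_1}))$, then $\tilde R(\cdot+\mathbf c)=R$.*

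To see the mechanism, take $m=d=\sigma=1$ and put $q=FF'+F''/2$. Differentiating the path density of $X+U$ at several distinct times gives the likelihood-weighted moments of the random function

$$y\mapsto q(y-U_t)+\ddot U_t .$$

When $F$ is affine, so is $q$, and the horizontal displacement $U_t$ cannot be distinguished from the vertical displacement $\ddot U_t$. For every other stable $F$ it can.

**Proof of Theorem 4.4, $1\Rightarrow2$.** Consider a connected model satisfying condition 1 and a second model, marked by tildes, with the same law of $O_T$. Use the smaller of their two delays. A *window* is an interval $[t,t')\subset[0,T)$ of length at most $\delta$.

*Step 1: from visits to paths.* Let $C$ be $\mathcal G_t$-measurable, and let $N$ be the point process of pairs $(\tau_i,Y_{\tau_i})$ in a window starting at $t$. Given $\mathcal G_t$ and the later increments of $W$, it is Poisson with intensity

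$$\Lambda(ds,dy)=\kappa_s\,ds\,\rho(dy-S_s).$$

Therefore, for bounded $\psi$ and nonnegative $g$,

$$E\big[\psi(C)e^{-N(g)}\big]=E\big[\psi(C)e^{-\Lambda(1-e^{-g})}\big].$$

By uniqueness of Laplace transforms, the law of $(C,N)$ determines that of $(C,\Lambda)$. This is the usual uniqueness argument for Cox processes (Last and Penrose, 2017).

Since $\kappa>0$ and $\rho$ is centered, $S_s$ is the mean of the conditional measure $\Lambda(dy\mid s)$ for almost every $s$. Right-continuity gives the whole path. Thus the law of $(C,N)$ determines $\rho$ and the law of $(C,S_{[t,t')})$.

In particular, $(A,S)$ has the same law on each window in both models. Between switches, $S$ has exactly $m-1$ continuous derivatives, and $S^{(m-1)}$ has quadratic covariation rate $\sigma^2$. Hence $\tilde m=m$ and $\tilde\sigma=\sigma$.

*Step 2: the dynamics.* Condition on the treatment path in a window. Suppose it has a single switch, from $a$ on a piece $I_1$ to $b$ on a piece $I_2$. The treatment path is known at the start of the window, so the conditioning leaves the Brownian increments unchanged.

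Apply Proposition 4.6(a) on $I_1$, and on $I_2$ with $C=S|_{I_1}$. This gives $\tilde F_a=F_a(\cdot-\mathbf c_a)$ and $\tilde F_b=F_b(\cdot-\mathbf c_b)$. At the switching time $s$, it also gives

$$(S|_{I_1},\mathbf X_{s+}+\mathbf c_b)\overset d=(\tilde S|_{I_1},\tilde{\mathbf X}_{s+}).$$

Since $Z$ is continuous, $\mathbf X_{s+}=\Psi_b\Psi_a^{-1}(\mathbf X_{s-})$. Proposition 4.6(b) on $I_1$ therefore yields

$$\tilde\Psi_b\tilde\Psi_a^{-1}(\mathbf x+\mathbf c_a)=\Psi_b\Psi_a^{-1}(\mathbf x)+\mathbf c_b .$$

Comparing first blocks shows that $c_a=c_b$. So, for some $c$ with $|c|\le K+\tilde K$,

$$\tilde F_a=F_a(\cdot-\mathbf c),\qquad\tilde F_b=F_b(\cdot-\mathbf c),\qquad\tilde\Psi_a^{-1}(\Psi_a+\mathbf c)=\tilde\Psi_b^{-1}(\Psi_b+\mathbf c). \tag{6}$$

Using windows with rational endpoints, we see that almost surely every switch satisfies (6). The set of pairs satisfying (6) is closed, by continuity in the level and the bound on $c$. It therefore contains every attained pair.

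Each level has only one possible $c$, and the model is connected. Hence neither $c$ nor the map $\Gamma=\tilde\Psi_a^{-1}(\Psi_a+\mathbf c)$ depends on $a$. Replace $(\tilde Z,\tilde U)$ by $(\Gamma^{-1}(\tilde Z),\tilde U+c)$. This preserves the record and all potential outcomes, and it makes $\tilde f=f$. In the remaining uses of Proposition 4.6, the constant is zero.

*Step 3: the latent law under feedback.* Fix $t$ and a grid $t=t_0<\dots<t_n=T$ with mesh at most $\delta$. We show by backward induction that $(O_{t_k},U_{[t_k,T)})$ has the same law in both models. For $k=n$ this is the hypothesis.

Assume the claim for $k+1$. The variable

$$C=\big(O_{t_k},\,A_{[t_k,t_{k+1})},\,U_{[t_{k+1},T)}\big)$$

is $\mathcal G_{t_k}$-measurable. Its joint law with the measurements in $[t_k,t_{k+1})$ agrees in the two models. By Step 1, so does its joint law with $S_{[t_k,t_{k+1})}$.

Condition on the treatment in this window, and let $I_1,\dots,I_r$ be its constant pieces. Apply Proposition 4.6(a) to $I_r,I_{r-1},\dots,I_1$ in turn. On $I_j$, take as the extra variable $C$ together with $S$ on the earlier pieces and $U$ on the later pieces. This variable is independent of the Brownian increments on $I_j$, and each application supplies the equality in law needed for the next.

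We obtain the same law of $(C,X|_{I_1},U_{[t_k,t_{k+1})})$ in both models. Observability gives $Z_{t_k}=\Psi_{A_{t_k}}^{-1}(\mathbf X_{t_k+})$. Thus even $(O_{t_k},Z_{t_k},U_{[t_k,T)})$ has the same law, which completes the induction.

Finally, (5) holds because $(O_t,Z_t,U)$ is $\mathcal G_t$-measurable, and hence independent of the later increments of $W$. ∎

**Proof of Theorem 4.4, $2\Rightarrow1$.** Suppose that $a$ has a linear mode, with $E$ and $M$ as in (4). The map $M$ is invertible. Otherwise the unique invariant law (Appendix A.1) would be preserved by a nonzero translation.

Use $\Psi_a$ as state coordinates. This preserves the form (2) and makes $f(\cdot,a)=g_a$. For $e\in E$, let $v_e(t)$ be the first block of $\exp(tM)e$. Then $\mathbf v_e(t)=\exp(tM)e$.

Take $U=0$, a deterministic $Z_0=z$, unit visit rate and no measurement error. Draw the whole path $A$ at time zero from any connected law with $P(A\equiv a)>0$. For example, mix the constant path with a path that switches at $T/2$ between two independent levels drawn from a law of full support. There are two cases, according to whether

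$$f(z+e,b)=f(z,b)+Me\qquad\text{for all }z\in\mathbb R^{md},\ e\in E \tag{7}$$

holds at every level $b$.

*Case 1: (7) holds at every level.* Fix $0\ne e\in E$ and $b_0\ne a$. Choose a bounded continuous function $\chi$ with $\chi(a)=0$ and $\chi(b_0)=1$. Put

$$\tilde f(z,b)=f(z,b)+\chi(b)e=f\big(z+\chi(b)M^{-1}e,\,b\big).$$

The second expression shows that $\tilde f$ satisfies Assumption 4.1. Let $\dot r=Mr+\chi(A)e$ with $r_0=0$. Then $\tilde Z=Z+r$ and $\tilde U=-r^{[1]}$ define a model with the same record. For a constant intervention $b$ from time zero,

$$\tilde Y_s(b)=Y_s(b)+\chi(b)\int_0^s v_e(u)\,du-r^{[1]}_s .$$

Choose $s$ for which the integral is nonzero. The term added to $Y_s(b)$ is independent of $Y_s(b)$, and it cannot vanish almost surely for both $b=a$ and $b=b_0$. Adding an independent variable preserves a law only if that variable is zero, as characteristic functions near the origin show. So one of the two potential-outcome laws changes.

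*Case 2: (7) fails at some level $b$.* Let $X^z$ be the output from $z$ under constant treatment $b$. We claim that $X_s^{z+e}-v_e(s)$ and $X^z_s$ have different laws for some $z$, $e\in E$ and $s<T$.

Put $\mathbf x=\Psi_b(z)$. The solution of (3) leaves the unit ball around $\mathbf x$ before time $s$ with probability $o(s^m)$. Integrating (3) up to that exit gives

$$E\big[X^z_s\,\mathbf 1\{|X^z_s-x_0|\le1\}\big]=\sum_{k<m}x_k\frac{s^k}{k!}+F_b(\mathbf x)\frac{s^m}{m!}+o(s^m).$$

The same expansion applies to $X^{z+e}-v_e$ after subtracting the Taylor coefficients of $v_e$. If the claim failed, comparing coefficients would give

$$\Psi_b(z+e)=\Psi_b(z)+e,\qquad g_b(\mathbf x+e)=g_b(\mathbf x)+Me .$$

The first identity implies that $D\Psi_b$ is constant along $E$ and acts as the identity on $E$. Since $D\Psi_b\,f(\cdot,b)=g_b\circ\Psi_b$, equation (7) would follow. This proves the claim.

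For these $z$ and $e$, keep the dynamics and set $(\tilde Z_0,\tilde U)=(z+e,-v_e)$ on the event $\{A\equiv a\}$. Change nothing on its complement. By (4), the record is unchanged. The law of $\tilde Y_s(b)$ is a mixture of the law of $Y_s(b)$ and a different law, with positive weight on the latter. Hence the CPOD is not identified. ∎

### 4.2 Neural dynamics without linear modes

Condition 1 can be certified by a rank computation. Fix a state $\mathbf x$, and put $J=J_a(0)$ and $\Delta=J_a(\mathbf x)-J_a(0)$. Every linear mode lies in the kernel of

$$\mathcal O_a=\begin{pmatrix}\Delta\\ \Delta J\\ \vdots\\ \Delta J^{md-1}\end{pmatrix}.$$

Full column rank therefore excludes linear modes at level $a$. This is Kalman's observability test, with the variation of the Jacobian in place of the output matrix.

**Corollary 4.7.** *Let $\mathcal A$ be finite. Let each $\phi_i$ be a fully connected tanh network with an affine output layer and at least one hidden layer, all of width at least $d$. Add to $\phi_m$ a fixed linear map whose block companion matrix is Hurwitz. Then, for Lebesgue-almost all weights and every $\sigma\succ0$, the CPOD is identified at every connected model with these dynamics.*

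*Proof.* The drift is a Hurwitz linear map plus a bounded, Lipschitz, analytic function. Second moments therefore stay bounded, and the Krylov–Bogolyubov theorem gives Assumption 4.1.

Take $\mathbf x=(\mathbf 1,0,\dots,0)$. The function $\det(\mathcal O_a^\top\mathcal O_a)$ is analytic in the weights, so it suffices to make it nonzero once. Set $\phi_i=0$ for $i<m$, and let the last network apply an iterate of $\tanh$ to each coordinate of $z^{[1]}$. For $k<m$, the last block of $\Delta J^k\mathbf w$ is then a nonzero multiple of block $k+1$ of $\mathbf w$. Hence $\mathcal O_a$ has full rank. ∎

## 5 Examples

### 5.1 Linear and nonlinear dynamics

Consider

$$dZ_t=(-Z_t-\theta\tanh Z_t+\beta A_t)\,dt+dW_t,\qquad Z_0=0 .$$

For every $\theta\ne0$, Theorem 4.4 identifies all causal forecasts in any connected study.

Now let $\theta=0$ and let $A$ be determined by the hidden process, without feedback. The response $\beta\int_0^te^{-(t-u)}A_u\,du$ can then be moved into $U$, so every value of $\beta$ fits the data. Yet the state is observable and has a positive transition density. Thus the value of a front-door formula through the latent state need not be determined by the observed law, even when observability and mediator positivity both hold.

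A nonlinear system can also have a linear mode. The drift $F(x_0,x_1)=-x_1+G(x_0+x_1)$ describes a nonlinear process measured through a compartment with linear clearance. It has the mode $\mu=-1$, $\mathbf w=(1,-1)$.

### 5.2 The role of noise, smoothness and stability

**Process noise.** Let $\sigma=0$, let $\mathcal A$ be finite and $Z_0$ bounded, and let $A$ be $\mathcal G_0$-measurable. Take any two analytic, globally Lipschitz ObsNODEs of the same order, with outputs $X$ and $\tilde X$. Then $\tilde U=U+X-\tilde X$ satisfies Assumption 4.2 and reproduces the record. The data cannot distinguish the two vector fields.

**Smoothness.** If $U$ could be any process, it could be the output of a second system driven by the same $\mathcal G_0$-measurable treatment and independent noise. Exchanging the two systems would preserve the record.

**Stability.** The drift $F(x)=\tanh x$ has no linear mode and no invariant probability measure. Its solution from zero has the law of $W_t+\varepsilon t$, where $\varepsilon$ is an independent fair sign; this is the classical diffusion of Beneš (1981). So Proposition 4.6 fails if stability is dropped.

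## 6 Related Work

The front-door criterion is due to Pearl (1995). Ghassami et al. (2021) extend it to a hidden mediator, using two proxies with conditional independence and completeness conditions. Guo, Wen and Shpitser (2026) use proxies to handle a confounded mediator. In our setting every measurement of the mediator contains the same persistent confounder, and no proxy is assumed.

In continuous time, the forecasting methods of Seedat et al. (2022) and De Brouwer et al. (2022) require the observed history to account for confounding. Zhu and Zhou (2026) include an unmeasured confounder through a parametric Bayesian model. Pennig, Mogensen and Kilbertus (2026) use an instrument process and prove identification for Ornstein–Uhlenbeck systems. Their confounder enters the drift, which we do not allow. Wang et al. (2026) identify latent SDEs from environments with different diffusion matrices.

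The closest work is Wendland, Freitag and Kschischo (2026). We take from it the normal form, the use of the state as a mediator, and the question of persistent confounding. Theorem 4.4 determines when the latent quantities in such an adjustment are fixed by the observed law.

Nonlinearity is known to give identification in additive noise models (Hoyer et al., 2008) and in errors-in-variables regression (Schennach and Hu, 2013). Gassiat, Le Corff and Lehéricy (2022) separate a dependent signal from unknown noise with independent components. Our nuisance process may have arbitrary temporal dependence.

The proof uses the action of Onsager and Machlup (1953). The link between equal Euler–Lagrange expressions and Doob transforms comes from the theory of reciprocal diffusions (Krener, 1988; Clark, 1991). We recover the distribution of these expressions from a mixture of diffusions and use stability to resolve the remaining ambiguity.

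## 7 Conclusion and Limitations

For stable analytic systems in observable normal form with process noise, linear modes are exactly what prevents identification across all connected studies. In their absence, noisy and irregular records determine causal forecasts despite persistent confounding and feedback.

The confounder must be additive and may affect the evolution of the state only through treatment. The process noise is additive and enters the last block. Treatment reacts with a positive delay, and we do not claim that $2m$ derivatives of $U$ are necessary. A linear mode causes failure in some connected study, but particular feedback policies might still identify such a system. Finally, the result concerns the population law. The proof uses moments of all orders and closely spaced visits, and it gives no estimation rate.

## A Technical Appendix

We prove Proposition 4.6. After multiplying all paths by $\sigma^{-1}$, we may assume that $\sigma$ is the identity. This preserves stability and the absence of linear modes.

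### A.1 Path densities

Write $j_tx=(x_t,\dots,x_t^{(2m)})$. For an analytic drift $F$, define

$$\ell_F(\mathbf x,x_m)=\tfrac12|x_m-F(\mathbf x)|^2+\tfrac12\operatorname{div}_{x_{m-1}}F(\mathbf x),\qquad \mathcal I_F(x)=\int_I\ell_F(\mathbf x_t,x_t^{(m)})\,dt .$$

The Euler–Lagrange expression is

$$\mathcal E_F=\sum_{k=0}^m(-D_t)^k\,\partial_{x_k}\ell_F,$$

where $D_t$ is the total derivative. It is an analytic map $\mathbb R^{(2m+1)d}\to\mathbb R^d$, equal to $(-1)^mx_{2m}$ plus a function of $x_0,\dots,x_{2m-1}$. For $x\in C^{2m}(I)$ and smooth $\zeta$ supported in the interior of $I$,

$$\frac{d}{d\theta}\Big|_{\theta=0}\mathcal I_F(x+\theta\zeta)=\int_I\zeta_t\cdot\mathcal E_F(j_tx)\,dt. \tag{8}$$

Fix $\mathbf y_0\in\mathbb R^{md}$. Let $\mathbb W$ be the law of a path $y$ with $\mathbf y_{t_0}=\mathbf y_0$ whose derivative $y^{(m-1)}$ is a Brownian motion. For $u\in C^{2m}(I)$, let $Q^F_u$ be the law of $X+u$, where $X$ solves (3) from $\mathbf y_0-\mathbf u_{t_0}$. For stable $F$, non-explosion and Girsanov's theorem show that $Q_u^F$ has the positive $\mathbb W$-density

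$$L^F_u(y)=\exp\Big(\int_I b_t\circ dy_t^{(m-1)}-\tfrac12\int_I\big(|b_t|^2+\operatorname{div}_{x_{m-1}}F(\mathbf y_t-\mathbf u_t)\big)dt\Big),$$

where $b_t=F(\mathbf y_t-\mathbf u_t)+u_t^{(m)}$. On smooth paths the same expression equals

$$L^F_u(y)=\exp\Big(\tfrac12\int_I|y_t^{(m)}|^2dt-\mathcal I_F(y-u)\Big). \tag{9}$$

To pass between Brownian and smooth paths, we use two standard facts in the $\alpha$-Hölder rough path topology, with $1/3<\alpha<1/2$ (Friz and Hairer, 2020, Chapters 4, 5, 7 and 9).

- The support of the Stratonovich lift of Brownian motion is the closure of the lifts of smooth paths.
- Rough integration of controlled paths is continuous and bounded on bounded sets. It agrees with ordinary integration on smooth paths and, for adapted integrands, almost surely with Stratonovich integration.

The integrand $b$ is controlled by $y^{(m-1)}$, because $\mathbf u$, $u^{(m)}$ and the other blocks of $\mathbf y$ are Lipschitz. Hence $L_u^F$ is continuous in the lifted path, and it is locally bounded uniformly over $u$ in a ball of $C^{2m}(I)$.

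Let $\lambda$ be a finite signed measure on such a ball, and let $\psi$ be bounded and continuous. By dominated convergence,

$$y\mapsto\int\psi(\mathbf y_{t_1}-\mathbf u_{t_1})\,L^F_u(y)\,\lambda(du) \tag{10}$$

is continuous in the lifted path. Consequently, **two functions of the form (10) that agree $\mathbb W$-almost surely agree on every smooth path starting at $\mathbf y_0$.**

Under $\mathbb W$, the vector $\mathbf y_{t_1}$ is a nondegenerate Gaussian. Thus every transition law of (3) is equivalent to Lebesgue measure. Denote its density by $p^F_t(\mathbf x,\cdot)$.

Doob's theorem states that if all transition laws are equivalent and an invariant probability measure exists, then this measure is unique and the transition laws converge to it in total variation from every starting point (Kulik and Scheutzow, 2015). A stable $F$ therefore has a unique invariant density $\pi_F$, positive almost everywhere, and

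$$\|p_t^F(\mathbf x,\cdot)-\pi_F\|_{L^1}\to0\quad\text{as }t\to\infty,\qquad\text{for every }\mathbf x. \tag{11}$$

No probability law is preserved by a nonzero translation. Uniqueness thus gives

$$F(\cdot-\mathbf c)=F\quad\Longrightarrow\quad c=0. \tag{12}$$

### A.2 Mixtures determine their Euler–Lagrange expressions

Let $\Omega$ be the disjoint union of two copies of a closed ball in $C^{2m}(I)$. Write its points as $\omega=(H,u)$, with $H=F$ on the first copy and $H=\tilde F$ on the second. Put

$$e_\omega(t,\xi)=\mathcal E_H(\xi-j_tu),\qquad \mathcal I_\omega(y)=\mathcal I_H(y-u).$$

For a smooth path $y$, let $\Theta_y(\omega)$ be the countable list of all derivatives $\partial_\xi^\gamma e_\omega(t,j_ty)$ at rational $t\in I$. The map $\Theta_y$ is continuous and each of its coordinates is bounded. By analyticity in $\xi$ and continuity in $t$,

$$\Theta_y(\omega)=\Theta_y(\omega')\iff e_\omega=e_{\omega'}. \tag{13}$$

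**Lemma A.1.** *Let $\lambda$ be a finite signed measure on $\Omega$, and let $y$ be smooth. Suppose that $\int e^{-\mathcal I_\omega(y+\zeta)}\lambda(d\omega)=0$ for every smooth $\zeta$ supported in the interior of $I$. Then the image of $e^{-\mathcal I_\omega(y)}\lambda(d\omega)$ under $\Theta_y$ is zero.*

*Proof.* Consider products of scalar components

$$P(x,\omega)=\prod_{i=1}^k\partial_\xi^{\gamma_i}e_\omega^{\,l_i}(s_i,j_{s_i}x).$$

We prove by induction on $r=\sum_i|\gamma_i|$ that

$$\int e^{-\mathcal I_\omega(x)}P(x,\omega)\,\lambda(d\omega)=0 \tag{14}$$

for all $k$, all times $s_i$, and all paths $x=y+\zeta$ as in the hypothesis. By continuity, it suffices at each stage to treat distinct interior times. The bound on $u$ justifies every differentiation and limit under the integral.

Let $r=0$. If $\zeta_1,\dots,\zeta_k$ have disjoint supports, then

$$\mathcal I_\omega\Big(x+\sum_i\theta_i\zeta_i\Big)=\mathcal I_\omega(x)+\sum_i\big(\mathcal I_\omega(x+\theta_i\zeta_i)-\mathcal I_\omega(x)\big).$$

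Differentiate the hypothesis once in each $\theta_i$ at zero. By (8),

$$\int e^{-\mathcal I_\omega(x)}\prod_i\Big(\int_I\zeta_i(t)\cdot e_\omega(t,j_tx)\,dt\Big)\lambda(d\omega)=0 .$$

Let $\zeta_i$ approach a point mass at $s_i$ in coordinate $l_i$. This gives (14).

Now assume (14) for $r$, and differentiate it in a direction $\zeta$. The term coming from the exponential is a time integral of instances of (14) with one more factor and the same $r$. It therefore vanishes. Choose $\zeta$ to vanish near $s_2,\dots,s_k$, with $j_{s_1}\zeta$ equal to any chosen coordinate vector. The remaining term is (14) with one more derivative on the first factor. This proves the claim for $r+1$.

The image measure thus annihilates all polynomials on a product of compact intervals. By the Stone–Weierstrass theorem it is zero. ∎

### A.3 Shifts that preserve the Euler–Lagrange expression

**Lemma A.2.** *Let $F$ and $G$ be stable. Let $v:\mathbb R\to\mathbb R^d$ be smooth, with $\mathcal E_G(\xi-j_tv)=\mathcal E_F(\xi)$ for all $t$ and $\xi$. Then there is a smooth function $h>0$ such that, on every interval $[s,t]$ and for every $C^m$ path $x$,*

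$$e^{-\mathcal I_G(x-v)}=e^{-\mathcal I_F(x)}\,\frac{h(t,\mathbf x_t)}{h(s,\mathbf x_s)}. \tag{15}$$

*(a) If $\mathbf v$ is bounded on $[0,\infty)$, then $F(\mathbf x)=G(\mathbf x-\mathbf v_t)+v_t^{(m)}$ for all $t$ and $\mathbf x$.*

*(b) If $G=F$ and $\mathbf v_s\to0$ as $s\to-\infty$, then for each $t$ the function $h(t,\cdot)$ is almost everywhere a constant multiple of $\pi_F(\cdot-\mathbf v_t)/\pi_F$. Moreover, $\mathbf v_t=0$ implies that $v=0$ on $(-\infty,t]$.*

*Proof.* The Lagrangian

$$\ell_F(\mathbf x,x_m)-\ell_G(\mathbf x-\mathbf v_t,x_m-v_t^{(m)})$$

has zero Euler–Lagrange expression. A globally defined smooth Lagrangian with this property is a total derivative (Olver, 1993, Theorem 4.7). Write it as $D_t\log h$. The total derivative raises the order by one, so $h$ depends only on $(t,\mathbf x)$. This proves (15).

By (9) and continuity in the lifted path, the same relation holds between $L_v^G$ and $L_0^F$ almost surely under $\mathbb W$. Taking the law of the endpoint gives, for all $s<t$, all $\mathbf x$ and almost every $\mathbf y$,

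$$p^G_{t-s}(\mathbf x-\mathbf v_s,\mathbf y-\mathbf v_t)=p^F_{t-s}(\mathbf x,\mathbf y)\,\frac{h(t,\mathbf y)}{h(s,\mathbf x)}. \tag{16}$$

(a) Choose $t_n\to\infty$ such that $\mathbf v_{t_n}$ converges to some $\mathbf v_\infty$. By (11) and (16), for every $(s,\mathbf x)$,

$$\frac{h(t_n,\cdot)}{h(s,\mathbf x)}\longrightarrow\frac{\pi_G(\cdot-\mathbf v_\infty)}{\pi_F}\qquad\text{locally in measure}.$$

The limit is positive and finite almost everywhere, and it does not depend on $(s,\mathbf x)$. Hence $h$ is constant, and the two Lagrangians coincide. Comparing their terms linear in $x_m$ proves (a).

(b) Fix $t$. By (11), dominated convergence and the continuity of translations in $L^1$,

$$\int\pi_F(\mathbf x)\,\big\|p^F_{t-s}(\mathbf x-\mathbf v_s,\cdot)-\pi_F\big\|_{L^1}\,d\mathbf x\to0\qquad\text{as }s\to-\infty .$$

So there are a point $\mathbf x$ and a sequence $s_n\to-\infty$ along which the two transition densities in (16) converge almost everywhere to $\pi_F(\cdot-\mathbf v_t)$ and $\pi_F$. This gives the form of $h(t,\cdot)$.

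If $\mathbf v_t=0$, then $h(t,\cdot)$ is constant. Integrating (16) over $\mathbf y$ shows that $h(s,\cdot)$ is constant for each $s<t$. Therefore $\pi_F(\cdot-\mathbf v_s)=\pi_F$, which forces $\mathbf v_s=0$. ∎

The periods of $\mathcal E_F$ form a closed subgroup of $\mathbb R^{(2m+1)d}$. Its identity component is a linear subspace $\mathcal N$. Define

$$\mathcal V=\{v\in C^\infty(\mathbb R;\mathbb R^d):\ j_tv\in\mathcal N\text{ for all }t\}.$$

Each $v\in\mathcal V$ solves $D\mathcal E_F(0)\,j_tv=0$. This is a linear equation of order $2m$ with constant coefficients and an invertible leading coefficient. Thus $\mathcal V$ is a finite-dimensional space of exponential polynomials, closed under differentiation.

**Lemma A.3.** *Let $F$ be stable with no linear mode.*

*(a) Every eigenvalue of $d/dt$ on $\mathcal V$ has positive real part.*

*(b) Let $G$ be stable, and let $u,\tilde u\in C^{2m}(I)$ satisfy $\mathcal E_F(\xi-j_tu)=\mathcal E_G(\xi-j_t\tilde u)$ for all $\xi$ and all $t\in I$. Then $G=F(\cdot-\mathbf c)$ and $\tilde u-u=v-c$ for some $c\in\mathbb R^d$ and $v\in\mathcal V$.*

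*Proof.* (a) Suppose $e^{\mu t}w$ is an eigenfunction with $\operatorname{Re}\mu\le0$. Let $v$ be its real or imaginary part. Lemma A.2(a), applied to $\theta v$ with $G=F$, gives

$$F(\mathbf x)=F(\mathbf x-\theta\mathbf v_t)+\theta v_t^{(m)}\qquad\text{for all real }\theta .$$

Differentiating at $\theta=0$ gives $DF(\mathbf x)\mathbf v_t=v_t^{(m)}$. Hence $\mu$ and $(w,\mu w,\dots,\mu^{m-1}w)$ form a linear mode, a contradiction.

(b) Put $r=\tilde u-u$. Then $\mathcal E_F(\xi+j_tr)=\mathcal E_G(\xi)$. So $j_tr-j_{t_0}r$ is a continuous curve of periods starting at zero, and it lies in $\mathcal N$.

In particular, $D\mathcal E_F(0)\,j_tr$ is constant, so $r$ extends analytically to $\mathbb R$. The inclusion in $\mathcal N$ extends with it, and differentiation gives $\dot r\in\mathcal V$. By (a), differentiation is invertible on $\mathcal V$. Therefore $r=v-c$ with $v\in\mathcal V$ and $c$ constant.

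It follows that $\mathcal E_G(\xi+j_tc)=\mathcal E_F(\xi)$. Lemma A.2(a), applied to the constant path $-c$, gives $G=F(\cdot-\mathbf c)$. ∎

The growing shifts in $\mathcal V$ leave $\mathcal E_F$ unchanged. The next lemma detects them through the endpoint of the path.

**Lemma A.4.** *Let $F$ be stable with no linear mode. Let $\lambda$ be a finite signed measure on a ball of $C^{2m}(I)$, and let $\psi:\mathbb R^{md}\to\mathbb R$ be bounded and continuous. Suppose that*

$$\int\psi(\mathbf y_{t_1}-\mathbf u_{t_1})\,e^{-\mathcal I_F(y-u)}\,\lambda(du)=0$$

*for all smooth $y$ with $\mathbf y_{t_0}=\mathbf y_0$. Then $\psi=0$ or $\lambda=0$.*

*Proof.* Choose a closed complement of $\mathcal V|_I$ in $C^{2m}(I)$. Write $u=w+v$, with $w$ in the complement and $v\in\mathcal V$. Disintegrate $\lambda$ as $\lambda_w(dv)\,\bar\lambda(dw)$, where $\bar\lambda$ is the $w$-marginal of $|\lambda|$. The finite signed measures $\lambda_w$ have compact support.

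By (12), (13) and Lemma A.3(b), $\Theta_y(F,u)$ is an injective continuous function of $w$. By the Lusin–Souslin theorem, $w$ is then a Borel function of $\Theta_y$. Interior perturbations do not change $\mathbf y_{t_1}$, so Lemma A.1 applies to the measure $\psi(\mathbf y_{t_1}-\mathbf u_{t_1})\lambda(du)$. For each $y$ it gives

$$\int\psi(\mathbf y_{t_1}-\mathbf w_{t_1}-\mathbf v_{t_1})\,e^{-\mathcal I_F(y-w-v)}\,\lambda_w(dv)=0\qquad\text{for }\bar\lambda\text{-almost every }w. \tag{17}$$

Fix a countable family of paths $y$ whose endpoints $\mathbf y_{t_1}$ are dense, and fix $w$ outside all their exceptional sets. Put $\mathbf x=\mathbf y_{t_1}-\mathbf w_{t_1}$. By (15), the ratio

$$r(v,\mathbf x)=\exp\big(\mathcal I_F(y-w)-\mathcal I_F(y-w-v)\big)$$

depends on $y$ only through $\mathbf x$. It is jointly continuous in $(v,\mathbf x)$, as one sees by taking $y$ to be the Hermite interpolant of its endpoint data. Thus (17) extends to

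$$\int\psi(\mathbf x-\mathbf v_{t_1})\,r(v,\mathbf x)\,\lambda_w(dv)=0\qquad\text{for all }\mathbf x. \tag{18}$$

By Lemma A.3(a), every $v\in\mathcal V$ decays, together with its derivatives, as $t\to-\infty$. Lemma A.2(b) therefore gives

$$r(v,\mathbf x)\,\pi_F(\mathbf x)=k(v)\,\pi_F(\mathbf x-\mathbf v_{t_1})\qquad\text{for almost every }\mathbf x .$$

Integrating over a ball shows that $k$ is positive and continuous. Let $\vartheta$ be the image of $k(v)\lambda_w(dv)$ under $v\mapsto\mathbf v_{t_1}$. By Fubini's theorem, (18) becomes

$$(\psi\pi_F)*\vartheta=0 .$$

Suppose $\psi\ne0$. Then the Fourier transform of $\psi\pi_F$ is nonzero on an open set, so the Fourier transform of $\vartheta$ vanishes there. The latter is analytic because $\vartheta$ has compact support. Hence $\vartheta=0$.

The map $v\mapsto\mathbf v_{t_1}$ is injective on $\mathcal V$, by Lemma A.2(b) and analyticity. So $\lambda_w=0$ for almost every $w$, and $\lambda=0$. ∎

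### A.4 Proof of Proposition 4.6

(a) Put $S=X+U$. In both models, condition on the same value of $(C,\mathbf S_{t_0})$, and let $\nu$ and $\tilde\nu$ be the conditional laws of $U$ and $\tilde U$. For almost every such value, independence of the Brownian increments gives

$$\int Q_u^F\,\nu(du)=\int Q_u^{\tilde F}\,\tilde\nu(du).$$

By Appendix A.1, for all smooth $y$ with the given initial data,

$$\int e^{-\mathcal I_F(y-u)}\,\nu(du)=\int e^{-\mathcal I_{\tilde F}(y-u)}\,\tilde\nu(du). \tag{19}$$

Apply Lemma A.1 with $\nu$ on the first copy of the ball and $-\tilde\nu$ on the second. The two weighted positive measures have the same nonzero image under $\Theta_y$. Each is carried by a $\sigma$-compact set, whose image is Borel and has full measure. These two images must intersect.

By (13), some $u$ and $\tilde u$ therefore satisfy the hypothesis of Lemma A.3(b). Hence $\tilde F=F(\cdot-\mathbf c)$. By (12), $c$ is unique, so it does not depend on the conditioning.

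Replace $(\tilde X,\tilde U)$ by $(\tilde X-c,\tilde U+c)$, which makes $\tilde F=F$. Equation (19) and Lemma A.4, with $\psi=1$ and $\lambda=\nu-\tilde\nu$, give $\nu=\tilde\nu$. Thus $(C,\mathbf S_{t_0},U)$ has the same law in both models. Given these variables, $S$ has law $Q^F_U$ in both. This proves (a).

(b) Keep this normalization, and replace $\tilde R$ by $\tilde R(\cdot+\mathbf c)$. Condition on $\mathbf S_{t_0}$ alone, and let $\nu$ be the common conditional law of $U$. Let $\psi$ be a coordinate of $\arctan R-\arctan\tilde R$, with $\arctan$ applied componentwise. The assumed equality in law gives, for almost every value of $\mathbf S_{t_0}$,

$$\int\psi(\mathbf y_{t_1}-\mathbf u_{t_1})\,L_u^F(y)\,\nu(du)=0\qquad\text{for }\mathbb W\text{-almost every }y .$$

By Appendix A.1, this identity holds for all smooth $y$ with the given initial data. Since $\nu\ne0$, Lemma A.4 gives $\psi=0$. This holds for every coordinate, so $R=\tilde R$. ∎
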